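# No Decidable Boolean-Closed, Renaming-Closed First-Order Extension of Two-Variable Logic Has Craig Interpolation for Sentences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid modal logics and the two-variable fragment FO² lack the Craig interpolation property, and known theorems say that it cannot be restored without losing decidability. These theorems need interpolants with free variables that can be placed under modal operators or quantifiers. They leave open whether interpolation for *sentences*, such as ontologies, can be restored. We give a negative answer for FO² with equality. If a fragment of first-order logic contains FO², is closed under Boolean connectives and renaming, and contains an interpolant for every valid implication between FO²-sentences, then it is undecidable. The same holds for hybrid logic with converse and Boolean operations on modalities. For hybrid logic with the universal modality and conjunctive queries, we obtain the same conclusion for all logics with these closure properties, whether first-order or not.

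## 1 Introduction

A *Craig interpolant* for a valid implication $\varphi\to\psi$ is a formula $\theta$ over the common symbols of $\varphi$ and $\psi$ with $\varphi\models\theta\models\psi$. When a decidable logic lacks the Craig interpolation property (CIP), one can look for a decidable extension that has it. This succeeds for the guarded fragment, whose sentences belong to the guarded negation fragment [2, 3].

For hybrid logics and FO², research has instead turned to deciding whether a given implication has an interpolant [1, 11] and to computing one if it does [10]. The reason, and the first motivation given by Jung, Kołodziejski and Wolter [10], is that no decidable extension with CIP exists. This was proved by ten Cate for hybrid logic [5], and by ten Cate and Comer for FO² [6].

Both proofs find implications whose interpolant is unique up to equivalence and has free variables. They then use that interpolant under modal operators or quantifiers. For instance, the interpolant of $(a\wedge\langle R\rangle a)\to(b\to\langle R\rangle b)$, with $a,b$ nominals, is $R(x,x)$.

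Applications often ask for much less. Ontologies and Boolean queries are sentences, and an interpolant between them is a further sentence, which need only be combined with others by Boolean connectives. The sentence $R(c,c)$ is harmless. Moreover, first-order interpolants for hybrid logics can be computed in exponential time [10]. One might therefore hope that some decidable fragment contains all the interpolants that are needed. Ten Cate and Comer identify the dependence on free variables as a limitation of their results [6].

Our main result rules this out for FO², and for the extension $\mathcal H_B$ of the hybrid logic $\mathcal H_{@,U}$ by converse and Boolean operations on modalities. Throughout, a *logic* is a set of sentences that is effectively closed under Boolean connectives and renaming of symbols. Closure under quantification, substitution or relativization is not assumed.

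**Theorem 1.** *Let $\mathcal B$ be FO² (with equality) or $\mathcal H_B$. Let $\mathcal L$ be a first-order logic that contains $\mathcal B$ and contains an interpolant for every valid implication between $\mathcal B$-sentences. Then satisfiability in $\mathcal L$ is $\Pi^0_1$-hard. In particular, no decidable first-order logic containing $\mathcal B$ has CIP for sentences.*

The theorem does not even require $\mathcal L$ to have interpolants for its own implications. It applies to every first-order extension of FO², such as two-variable logic with counting.

The difficulty is that we do not know which interpolants $\mathcal L$ contains. Consider the valid implication from "this is a proper 2-colouring" to "these seven constants do not form a cycle". Its interpolant might say that there is no 7-cycle, or that there is no odd cycle shorter than $10^{100}$, or something quite irregular in between. We must derive undecidability from every choice. The proof rests on three ideas.

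- **(lift)** Any first-order interpolant for this implication forbids some finite graph but permits all its triangle-free *lifts*. It can therefore forbid triangles among copies of a sufficiently large gadget.
- **(block)** FO² cannot say that every element lies in a correct copy of the gadget. With auxiliary symbols, however, it can name a correct copy, and it can discard all incorrect ones.
- **(pair)** A first-order sentence cannot distinguish a sufficiently generic bipartite graph from its complement. Whichever truth value a second interpolant takes on such graphs, it supplies a pairing operation on the correct copies.

As a warm-up we treat $\mathcal H_Q$, the Boolean closure of $\mathcal H_{@,U}$-sentences and conjunctive queries. Here a symmetry argument suffices, and $\mathcal L$ need not be first-order.

**Theorem 2.** *There is a valid implication between two $\mathcal H_Q$-sentences, with one nominal each, such that every logic containing $\mathcal H_Q$ and an interpolant for this implication has a $\Pi^0_1$-hard satisfiability problem.*

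The logic $\mathcal H_Q$ is decidable, being contained in the guarded negation fragment with constants [3]. Its nominal-free part has a decidable extension with CIP [2]. Thus one private nominal on each side makes the repair impossible. We do not settle the case of $\mathcal H_{@,U}$ alone.

**Related Work.** The failure of CIP for FO² goes back to Comer and Pigozzi [7, 14]. For its decidability, see [9]. The theorems closest to ours are those of [5, 6]. Under their stronger hypotheses they also identify the least extension with CIP, which we do not do.

Our lifts destroy short cycles one at a time, in the manner of partite constructions of graphs of large girth [13]. The generic graphs in Section 5 are those given by the usual extension axioms [8]. The warm-up builds a successor relation by quantifier-free updates, an idea familiar from dynamic programs [15].

## 2 Preliminaries

A *signature* is a finite set of unary and binary relation symbols and constants. Constants are also called nominals.

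A *logic* $\mathcal L$ is a set of sentences, each with a signature and an isomorphism-closed class of models. We require computable operations of conjunction, negation and injective renaming of symbols, with their usual meaning. The logic is *first-order* if each of its sentences is equivalent to a first-order sentence over the same signature. It *contains* $\mathcal B$ if $\mathcal B$-sentences can be effectively translated into equivalent $\mathcal L$-sentences over the same signature.

Formulae of $\mathcal H_{@,U}$ are built from propositional variables and nominals using Boolean connectives, $\langle R\rangle$, $@_a$, and the universal modality $\langle U\rangle$. The logic $\mathcal H_B$ also admits $\langle\rho\rangle$, where $\rho$ is a Boolean combination of relation symbols and their converses. The *sentences* of these logics are the Boolean combinations of formulae $[U]\chi$, and include the formulae $@_a\chi$. The sentences of $\mathcal H_Q$ are the Boolean combinations of $\mathcal H_{@,U}$-sentences and Boolean conjunctive queries.

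To prove Theorem 1 for both base logics at once, we use only *basic sentences*. These are two-variable sentences with constants, in which equality occurs only between a variable and a constant and no atom has the form $R(x,x)$ or $R(y,y)$. They translate into $\mathcal H_B$ by putting the scope of each quantifier into disjunctive normal form, as in [12]. For FO², we replace each constant by a unary predicate asserted to be a singleton. This is harmless because constants will only be auxiliary symbols.

A class of $\sigma$-structures is *projective* in $\mathcal B$ if it consists of the $\sigma$-reducts of the models of a $\mathcal B$-sentence. Suppose $\mathcal L$ contains interpolants for $\mathcal B$. Then any two disjoint projective classes $K,K'$ have a *separator* in $\mathcal L$: a sentence over $\sigma$ that is true in $K$ and false in $K'$. To obtain it, rename the auxiliary symbols apart and interpolate.

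A *tiling system* is a triple $\mathcal T=(T,H,V)$ with $T$ finite and $H,V\subseteq T^2$. A *tiling* is a map $\tau:\mathbb N^2\to T$ with $(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ for all $i,j$. A tiling exists iff all finite squares can be tiled, and this problem is $\Pi^0_1$-complete [4].

## 3 Warm-Up: Hybrid Logic with Conjunctive Queries

We prove Theorem 2. Let $\sigma$ consist of binary symbols $S,R$ and unary symbols $p,r,r'$. Call an element $y$ *good* if
$$\forall x\,\exists u\,(S(x,u)\wedge R(u,y)).$$
Write $x\preceq y$ for $\exists u\,(S(x,u)\wedge p(u)\wedge R(u,y))$. Let $\Diamond\chi=\langle S\rangle(p\wedge\langle R\rangle\chi)$ be the corresponding modality, with dual $\Box$.

Let $K$ be the class of structures with a good element $a\in r$ such that every good $z\in r'$ satisfies $z\preceq a$ and $a\not\preceq z$. Define $K'$ by exchanging $r$ and $r'$. These classes are disjoint.

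The class $K$ is projectively defined by
$$\begin{aligned}\varphi={}&[U]\langle S\rangle\langle R\rangle a\ \wedge\ @_a r\ \wedge\ [U](r'\to\Diamond a\vee\langle D\rangle\top)\ \wedge\ @_a\Box(r'\to\langle D\rangle\top)\\&\wedge\ \neg\exists z\,x\,u\,\big(D(z,x)\wedge S(x,u)\wedge R(u,z)\big).\end{aligned}$$
Indeed, the last conjunct prevents good elements from having $D$-successors. Conversely, we can give every other element $z$ a $D$-edge to an $x$ witnessing that $z$ is not good.

Define $\varphi'$ in the same way for $K'$, with fresh symbols $a',D'$. Let $\theta\in\mathcal L$ be an interpolant for $\varphi\to\neg\varphi'$, and obtain $\theta'$ from it by exchanging $r$ and $r'$. Set
$$\eta=(\theta\leftrightarrow\theta').$$
Then $\eta$ is false throughout $K\cup K'$. It is true in every structure isomorphic to the one obtained from it by exchanging $r$ and $r'$.

Here is such a structure $\mathfrak X$. Its elements are the nonempty words over $\mathbb Z$.

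- $S$ links $w$ to $wy$, for each letter $y$.
- $R$ links a word to the one-letter word formed by its last letter.
- $p(wy)$ holds iff $w$ is nonempty and its last letter is at most $y$.
- $r$ holds of words with even last letter, and $r'$ of the others.

The good elements are the letters. Adding 1 to every letter exchanges $r$ and $r'$ and preserves everything else. Hence $\mathfrak X\models\eta$.

A *rule* is a Boolean combination of unary atoms $P(t)$, where the terms $t$ are nonempty strings of variables. We express it in $\mathcal H_Q$ as follows. Introduce complements of the unary predicates, and put the negation of the rule into disjunctive normal form. For every prefix $ty$ of a term, with $t$ nonempty, introduce a variable $u_{ty}$ and atoms $S(u_t,u_{ty})$ and $R(u_{ty},y)$, where $u_x=x$. Each disjunct becomes a conjunctive query, which we negate.

In an expansion of $\mathfrak X$, the resulting sentence says that the rule holds whenever the variables occurring in non-initial positions denote letters. In an arbitrary model, choose for every $x$ and good $y$ an element $xy$ with $S(x,xy)$ and $R(xy,y)$. The rule then holds whenever those variables denote good elements.

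Given $\mathcal T$, let $\chi_{\mathcal T}$ say that some nominal is good, that unary predicates assign a unique $\mathrm{tile}(x)\in T$ to each element, and that the following rules hold.

1. $r(x)\leftrightarrow\neg r'(x)$.
2. $p(yz)\vee p(zy)$.
3. $p(yz)\wedge p(zy)\to(r(y)\leftrightarrow r(z))$.
4. $\mathrm{Last}(yy)$.
5. $\mathrm{Last}(xu)\wedge p(uy)\wedge\neg p(yu)\to\mathrm{Last}(xyy)\wedge\mathrm{Next}(xyuy)$.
6. $\mathrm{Next}(xuv)\to\mathrm{Next}(xyuv)$.
7. $\mathrm{Next}(xuu')\to(\mathrm{tile}(xuv),\mathrm{tile}(xu'v))\in H\wedge(\mathrm{tile}(xvu),\mathrm{tile}(xvu'))\in V$.

We claim that $\eta\wedge\chi_{\mathcal T}$ is satisfiable iff $\mathcal T$ has a tiling.

Let $\tau$ be a tiling. A *record* of a word is a letter larger than all letters before it. Let $k_w(u)$ be the number of records of $w$ smaller than $u$. Expand $\mathfrak X$ as follows, for nonempty $w$:

- $\mathrm{Last}(wu)$ holds iff $u$ is the largest letter of $w$;
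- $\mathrm{Next}(wuv)$ holds iff $u,v$ are consecutive records of $w$;
- $\mathrm{tile}(wuv)=\tau(k_w(u),k_w(v))$.

Shorter words receive arbitrary tiles. All rules hold.

Conversely, take a model of $\eta\wedge\chi_{\mathcal T}$. Suppose a good element $a$ satisfied $p(za)$ for all good $z$. Then $z\preceq a$ for all good $z$, and the queries for Rule 3 exclude $a\preceq z$ when $z$ has the other colour. The model would belong to $K\cup K'$, contradicting $\eta$.

By Rule 2, there are therefore good elements $y_1,y_2,\dots$ with $p(y_iy_{i+1})$ and $\neg p(y_{i+1}y_i)$. For $x=y_1\cdots y_k$, Rules 4–6 give $\mathrm{Next}(xy_iy_{i+1})$ for all $i<k$. By Rule 7, the map $(i,j)\mapsto\mathrm{tile}(xy_iy_j)$ tiles the $k\times k$ square. This proves Theorem 2. ∎

## 4 Triangles from an Arbitrary Interpolant

From now on, $\mathcal L$ satisfies the hypotheses of Theorem 1. We no longer have conjunctive queries, and our first task is to obtain a substitute.

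### 4.1 Lifts

Graphs are undirected and have no loops. An $\{E\}$-structure *contains* a graph if some injective map sends every ordered pair of adjacent vertices into $E$. The *odd girth* of a graph is the length of its shortest odd cycle, or $\infty$ if there is none.

A *marked graph* is a finite graph $G$ with a partition $A_1,A_2,A_3$ of its vertex set $V(G)$ and disjoint subsets $\mathrm{In}_i,\mathrm{Out}_i\subseteq A_i$. Indices are taken modulo 3.

Given relations $R_1,R_2,R_3$ on a nonempty set $W$, the *lift* of $G$ has vertex set $V(G)\times W$. Vertices $(u,w)$ and $(v,w')$ are adjacent iff $u,v$ are adjacent in $G$ and the following conditions hold:

- if $u,v$ lie in the same part, then $w=w'$;
- if $u\in\mathrm{Out}_i$ and $v\in\mathrm{In}_{i+1}$, then $(w,w')\in R_i$;
- if $v\in\mathrm{Out}_i$ and $u\in\mathrm{In}_{i+1}$, then $(w',w)\in R_i$.

Projection to the first coordinate is a homomorphism onto a subgraph of $G$. We call the relations, and the lift, *triangle-free* if there are no $w_1,w_2,w_3$, distinct or not, with $(w_i,w_{i+1})\in R_i$ for all $i$.

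**Lemma 3.** *There are an $\mathcal L$-sentence $\theta_1$ over $\{E\}$ and a marked graph $G$ such that:*

1. *no model of $\theta_1$ contains $G$;*
2. *every triangle-free lift of $G$ over a countably infinite set is contained in a countable model of $\theta_1$ that has infinitely many further elements.*

*Proof.* The structures satisfying $\forall x\forall y\,(E(x,y)\to(P(x)\leftrightarrow\neg P(y)))$ for some $P$ form a projective class. So do the structures with a closed $E$-walk of length 7. Let $\theta_1$ separate the first class from the second.

Call a finite graph *allowed* if some model of $\theta_1$ contains it. The 7-cycle is not allowed. Every graph without odd cycles satisfies $\theta_1$. By compactness, so does every graph of sufficiently large odd girth. We can thus choose a finite graph $G^0$ that is not allowed and has the largest odd girth $g$ among such graphs, with $7\le g<\infty$.

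We claim that some marked graph is not allowed although all its finite triangle-free lifts are. Suppose otherwise.

Let $Z_1,\dots,Z_m$ be the cycles of length $g$ in $G^0$. Each $Z_j$ determines a marking of $G^0$. Delete three pairwise disjoint edges from $Z_j$. This leaves three paths, listed in cyclic order, each with at least two vertices. Put the $i$-th path into $A_i$, and all vertices outside $Z_j$ into $A_1$. Let $\mathrm{In}_i$ and $\mathrm{Out}_i$ consist of the first and the last vertex of the $i$-th path, respectively.

We construct graphs $G^1,\dots,G^m$ that are not allowed, each projecting to the previous one. Given $G^{j-1}$, pull back the marking determined by $Z_j$ along the composite projection to $G^0$. By assumption, this marked graph has a finite triangle-free lift $G^j$ that is not allowed.

The odd girth of $G^m$ is at least $g$, because it maps homomorphically to $G^0$. It is at most $g$ by the choice of $G^0$. Take a cycle of length $g$ in $G^m$. Its image in $G^0$ is an odd closed walk of minimum length, and so traverses some $Z_j$ exactly once.

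Consider the image of the same cycle in $G^j$. Along the $i$-th path of $Z_j$, its second coordinate has a constant value $w_i$. The three deleted edges give $(w_i,w_{i+1})\in R_i$ for all $i$. This contradicts the choice of $G^j$ and proves the claim.

Let $G$ be the marked graph given by the claim. Point 1 is immediate. For Point 2, take $\theta_1$ together with distinct constants for the vertices of the lift, atoms for its edges, and infinitely many further distinct constants. Each finite part of this theory is satisfiable, because the lift over any finite subset of $W$ is allowed. Apply compactness and the Löwenheim–Skolem theorem. ∎

### 4.2 Blocks

Fix $\theta_1$ and $G$, and let $n=|V(G)|$. By the bipartite Ramsey theorem, there is a finite set $\Omega$ with $|\Omega|>n$ such that every 3-colouring of $\Omega\times\Omega$ is constant on some $I\times J$ with $|I|=|J|=n$.

The *frame axioms* are basic sentences saying that:

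- the unary predicates $P_i$, for $i\in\Omega$, partition the domain;
- the binary relation $B$ is symmetric;
- every element has a $B$-neighbour in every $P_i$.

In a model of these axioms, a *block* is a connected component of $B$ with exactly one element in each $P_i$. We write $g_i$ for that element of the block $g$. Note that $B(g_i,g_j)$ holds for all $i,j$. A unary predicate is *uniform* if it is constant along $B$-edges, which is also a basic sentence.

Models can have components that are not blocks. The next lemma lets us quantify over blocks only.

**Lemma 4.** *There is a basic formula $\mathrm{bad}(x)$, using two auxiliary unary predicates, with the following properties in every model of the frame axioms. Under every interpretation of these predicates, it is false at all elements of blocks. Under some interpretation, it is true at all other elements.*

*Proof.* The auxiliary predicates encode a colouring with at most four colours. Let $\mathrm{bad}(x)$ say that, for some $i$, there are $P_i$-elements of two different colours within $B$-distance 6 of $x$. Two variables suffice to say this, and it is false in a block.

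Call $v$ *duplicated* if another element of the same $P_i$ lies within distance 4 of $v$, and choose such an element $f(v)$. Every finite subgraph of the graph with edges $\{v,f(v)\}$ has at most as many edges as vertices, and hence a vertex of degree at most 2. So all finite subgraphs are 3-colourable. By compactness, the whole graph is too. Use such a colouring.

Let $x$ lie in no block. Suppose the elements within distance 2 of $x$ included only one member of each $P_i$. They would then be exactly the neighbours of $x$, and would form a block containing $x$. Hence some duplicated $v$ lies within distance 2 of $x$. The elements $v$ and $f(v)$ witness $\mathrm{bad}(x)$. ∎

A quantifier-free formula $\beta(x,y)$ is *heavy* on a pair of blocks $(g,h)$ if there are $I,J\subseteq\Omega$ of size $n$ with $\beta(g_i,h_j)$ for all $i\in I$ and $j\in J$. By the choice of $\Omega$, at least one of $\beta$ and $\neg\beta$ is heavy on each pair.

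We pass between structures and their blocks in two ways.

- If $\mathfrak N$ satisfies the frame axioms and has a block, then $\mathfrak N^\sharp$ is the structure whose elements are its blocks. Uniform predicates are inherited, and $R(g,h)$ holds iff $R(x,y)$ is heavy on $(g,h)$.
- If $\mathfrak A$ has domain $W$, then its *blow-up* $\mathfrak A^\flat$ has domain $W\times\Omega$. The relations of $\mathfrak A$ depend on the first coordinates only, $B$ is equality of first coordinates, and $P_i=W\times\{i\}$.

### 4.3 Universal Sentences with Three Variables

A *triangle sentence* has the form $\forall x\forall y\forall z\,\alpha_0$, where $\alpha_0$ is quantifier-free and has no equality, no constants, and no binary atom with a repeated variable. Its signature is assumed not to contain $B$ or the $P_i$.

**Lemma 5.** *From a triangle sentence $\alpha$ one can compute an $\mathcal L$-sentence $\hat\alpha$ that implies the frame axioms and the uniformity of the unary predicates of $\alpha$, and such that:*

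1. *if $\mathfrak N\models\hat\alpha$ and $\mathfrak N$ has a block, then $\mathfrak N^\sharp\models\alpha$;*
2. *if $\mathfrak A\models\alpha$ is countably infinite, then $\mathfrak A^\flat$ has an expansion satisfying $\hat\alpha$.*

*Proof.* An *edge formula* is a Boolean combination of atoms $R(x,y)$, $R(y,x)$, $Q(x)$ and $Q(y)$ over the signature of $\alpha$. There are finitely many up to equivalence.

Let each of $\beta_1,\beta_2,\beta_3$ be an edge formula or $B(x,y)$. For adjacent vertices $u,v$ of $G$, put
$$\gamma_{uv}(x,y)=\begin{cases}B(x,y)&\text{if $u,v$ lie in the same part,}\\ \beta_i(x,y)&\text{if }u\in\mathrm{Out}_i,\ v\in\mathrm{In}_{i+1},\\ \beta_i(y,x)&\text{if }v\in\mathrm{Out}_i,\ u\in\mathrm{In}_{i+1},\\ \top&\text{otherwise.}\end{cases}$$
For every injection $\iota:V(G)\to\Omega$, take a fresh binary symbol $E_\iota$. Let $\mathrm{Forb}(\beta_1,\beta_2,\beta_3)$ be the conjunction, over all $\iota$, of $\theta_1(E_\iota)$ and the sentences
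$$\forall x\forall y\,\big(P_{\iota(u)}(x)\wedge P_{\iota(v)}(y)\wedge\gamma_{uv}(x,y)\to E_\iota(x,y)\big)$$
for all ordered pairs of adjacent vertices $u,v$. This sentence has two properties.

**(F1)** *In a model of it and the frame axioms, there are no blocks $g^1,g^2,g^3$ with $\beta_i$ heavy on $(g^i,g^{i+1})$ for all $i$.*

Suppose there were, with witnessing rectangles $I_i\times J_i$. The six sets $\mathrm{In}_i,\mathrm{Out}_i$ are pairwise disjoint, and each side of a rectangle has $n=|V(G)|$ elements. We can therefore greedily choose an injection $\iota$ mapping $\mathrm{Out}_i$ into $I_i$ and $\mathrm{In}_{i+1}$ into $J_i$, for all $i$.

Map each $v\in A_i$ to $g^i_{\iota(v)}$. This map is injective even if some of the blocks coincide, since the images lie in different $P_j$. It sends adjacent vertices into $E_\iota$, contradicting Lemma 3(1).

**(F2)** *Let $\mathfrak A$ be countably infinite. If the relations defined by $\beta_1,\beta_2,\beta_3$ in $\mathfrak A$ are triangle-free, with $B$ read as equality, then $\mathfrak A^\flat$ expands to a model of $\mathrm{Forb}(\beta_1,\beta_2,\beta_3)$.*

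The pairs required to be in $E_\iota$ are exactly the edges of the corresponding lift, under the embedding $(v,w)\mapsto(w,\iota(v))$. Since $|\Omega|>n$, infinitely many elements lie outside the image. Extend the embedding to a bijection from the model in Lemma 3(2) onto $W\times\Omega$, and transport its relation $E$.

Now write $\alpha$ as a conjunction of sentences
$$\neg\exists x\exists y\exists z\,\big(\beta_1(x,y)\wedge\beta_2(y,z)\wedge\beta_3(z,x)\big)\tag{$*$}$$
with edge formulae $\beta_i$. Let $\hat\alpha$ consist of the following, with fresh auxiliary symbols for each use of $\mathrm{Forb}$:

- the frame and uniformity axioms;
- $\mathrm{Forb}(\beta_1,\beta_2,\beta_3)$ for each conjunct $(*)$;
- $\mathrm{Forb}(\beta(x,y),\neg\beta(y,x),B(x,y))$ for each edge formula $\beta$.

Point 2 follows from (F2).

For Point 1, fix blocks $g,h$. The formula $B(x,y)$ is heavy on $(g,g)$. Applying (F1) to the blocks $g,h,g$ shows that $\beta$ and $\neg\beta$ cannot both be heavy on $(g,h)$. So exactly one of them is.

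Suppose $\beta$ and $\beta'$ are heavy on $(g,h)$. Colour $\Omega\times\Omega$ according to the three cases $\neg\beta$, $\beta\wedge\neg\beta'$ and $\beta\wedge\beta'$. Neither of the first two is heavy, so the third is. Conversely, a heavy conjunction has heavy conjuncts.

Heaviness thus commutes with Boolean connectives. By induction, an edge formula is heavy on $(g,h)$ iff it holds of $(g,h)$ in $\mathfrak N^\sharp$. Now (F1) gives each sentence $(*)$ in $\mathfrak N^\sharp$. ∎

## 5 Pairing from a Second Interpolant

Lemma 5 constrains blocks but does not force any to exist. Existential requirements in FO² do not help, since their witnesses need not lie in blocks. We obtain blocks from a second interpolant.

Consider a countable structure $(W,X,Y,C)$ in which $X,Y$ are disjoint subsets of $W$, the set $W\setminus(X\cup Y)$ is infinite, and $C\subseteq X\times Y$. Call it *$\ell$-generic* if both of the following hold:

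- for all $F'\subseteq F\subseteq X$ with $|F|\le\ell$, infinitely many elements of $Y$ have $F'$ as their set of neighbours in $F$;
- the same holds with $X$ and $Y$ exchanged.

Duplicator wins the $\ell$-round Ehrenfeucht–Fraïssé game on any two $\ell$-generic structures. She also wins on their blow-ups, by copying the second coordinate. Genericity is preserved by exchanging $X$ and $Y$, and by complementing $C$ within $X\times Y$.

**Lemma 6.** *There are $\ell\ge2$ and an $\mathcal L$-sentence $\pi(X,Y,C)$, which also uses $B$, the $P_i$, and at most one auxiliary symbol, such that:*

1. *in every model of $\pi$, the frame axioms, and the uniformity of $X$ and $Y$, for any blocks $g^1,g^2,g^3$ in $X$ there are a block $h$ in $Y$ and indices $i<j$ with $C$ heavy on $(g^i,h)$ and on $(g^j,h)$;*
2. *the blow-up of every $\ell$-generic structure has an expansion satisfying $\pi$.*

The blocks $g^1,g^2,g^3$ need not be distinct.

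*Proof.* Consider models of the frame axioms with uniform predicates $X,Y$ and a binary relation $C$. Define two classes of them.

- $K_1$: there are blocks $g^1,g^2,g^3$ in $X$ such that, for every block $h$ in $Y$, $C$ is heavy on $(g^i,h)$ for at most one $i$.
- $K_2$: there are blocks $h^1,h^2,h^3$ in $Y$ such that, for every block $g$ in $X$, $C$ is heavy on $(g,h^j)$ for at least two $j$.

The classes are disjoint. In a common member, $C$ would be heavy on at most three, and at least six, of the nine pairs $(g^i,h^j)$.

Both classes are projective. For $K_1$, take constants $a^k_i$ for $k\le3$ and $i\in\Omega$. Say that $a^k_i$ satisfies $P_i$ and $X$, and that each of its $B$-neighbours is one of the $a^k_j$. For each $k$, these constants then name a block in $X$. For $x$ in a block $h$, the formula
$$\mathrm{heavy}_k(x)=\bigvee_{|I|=|J|=n}\ \bigwedge_{i\in I,\,j\in J}\exists y\,\big(B(x,y)\wedge P_j(y)\wedge C(a^k_i,y)\big)$$
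says that $C$ is heavy on the pair formed by the $k$-th named block and $h$. Require that every $x$ satisfying $Y(x)\wedge\neg\mathrm{bad}(x)$ satisfies at most one $\mathrm{heavy}_k(x)$. By Lemma 4, the reducts of the models are exactly the members of $K_1$. The definition of $K_2$ is analogous.

Let $\theta_2\in\mathcal L$ be true in $K_1$ and false in $K_2$. Choose $\ell\ge2$ at least as large as the quantifier rank of a first-order equivalent of $\theta_2$. Then $\theta_2$ has the same truth value on the blow-ups of all $\ell$-generic structures.

If this value is false, put $\pi=\neg\theta_2$. Point 2 is immediate. Point 1 says precisely that the model is not in $K_1$.

If the value is true, take a fresh symbol $C'$ and put
$$\pi=\theta_2(Y,X,C')\ \wedge\ \forall x\forall y\,\big(C'(x,y)\leftrightarrow Y(x)\wedge X(y)\wedge\neg C(y,x)\big).$$
Point 2 follows from the two symmetries of genericity. For Point 1, the reduct to $(Y,X,C')$, together with $B$ and the $P_i$, is not in $K_2$. So for any blocks $g^1,g^2,g^3$ in $X$ there is a block $h$ in $Y$ such that $C'$ fails to be heavy on $(h,g^i)$ for at least two $i$. For these $i$, the formula $\neg C'$ is heavy on $(h,g^i)$, and therefore $C$ is heavy on $(g^i,h)$. ∎

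## 6 Undecidability

### 6.1 Tilings from Pairing

Let $\mathrm{Lft}(z,x)$ and $\mathrm{Rgt}(z,x)$ be read as "$x$ is a left child of $z$" and "$x$ is a right child of $z$". We use two notions of pairing.

- A structure has *full pairing* if it admits an operation $\circ$ with $\mathrm{Lft}(x\circ y,x)$ and $\mathrm{Rgt}(x\circ y,y)$ for all $x,y$.
- It has *weak pairing* if for every infinite sequence $x_1,x_2,\dots$ there are $i<j$ and $z$ with $\mathrm{Lft}(z,x_i)$ and $\mathrm{Rgt}(z,x_j)$.

**Lemma 7.** *From a tiling system $\mathcal T$ one can compute a triangle sentence $\alpha_{\mathcal T}$ such that:*

1. *if $\mathcal T$ has a tiling, then $\alpha_{\mathcal T}$ has a model with full pairing;*
2. *if $\alpha_{\mathcal T}$ has a model with weak pairing, then $\mathcal T$ has a tiling.*

*Proof.* We use unary symbols $\mathrm{Leaf},\mathrm{Inner}$ and binary symbols $<,\mathrm{Node}$. Write $\mathrm{Ok}$ for $\mathrm{Leaf}\vee\mathrm{Inner}$. Further binary symbols, one per function and tile, encode functions $\mathrm{fst},\mathrm{lst},\mathrm{ml},\mathrm{mr}$ from pairs of elements to $T$. Equations between their values are Boolean combinations of these symbols.

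The sentence $\alpha_{\mathcal T}$ says that these are functions and that the following hold.

- (A1) $\mathrm{Lft}(z,x)\wedge\mathrm{Rgt}(z,x)\to\mathrm{Leaf}(z)\wedge x<z$.
- (A2) $x<y\wedge y<z\to x<z$.
- (A3) $w<x\wedge\mathrm{Lft}(z,x)\to w<z$.
- (A4) $\mathrm{Lft}(z,x)\wedge\mathrm{Rgt}(z,y)\wedge\mathrm{Ok}(x)\wedge\mathrm{Ok}(y)\wedge x<y\to\mathrm{Inner}(z)$.
- (A5) $\mathrm{Inner}(z)\wedge\mathrm{Lft}(z,x)\to\mathrm{Node}(z,x)$.
- (A6) $\mathrm{Node}(x,w)\wedge\mathrm{Leaf}(w)\to\mathrm{fst}(x,w)=\mathrm{lst}(x,w)$.
- (A7) $\mathrm{Node}(x,w)\wedge\mathrm{Inner}(w)\to(\mathrm{ml}(x,w),\mathrm{mr}(x,w))\in H$.
- (A8) $\mathrm{Node}(x,w)\wedge\mathrm{Inner}(w)\wedge\mathrm{Lft}(w,v)$ implies $\mathrm{Node}(x,v)$, $\mathrm{fst}(x,v)=\mathrm{fst}(x,w)$ and $\mathrm{lst}(x,v)=\mathrm{ml}(x,w)$.
- (A9) $\mathrm{Node}(x,w)\wedge\mathrm{Inner}(w)\wedge\mathrm{Rgt}(w,v)$ implies $\mathrm{Node}(x,v)$, $\mathrm{fst}(x,v)=\mathrm{mr}(x,w)$ and $\mathrm{lst}(x,v)=\mathrm{lst}(x,w)$.
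- (A10) $\mathrm{Node}(x,w)\wedge\mathrm{Inner}(z)\wedge\mathrm{Lft}(z,x)\to(\mathrm{fst}(x,w),\mathrm{fst}(z,w))\in V$.

Each axiom uses at most three variables, so their conjunction is equivalent to a triangle sentence.

*Point 1.* Let $\tau$ be a tiling. The domain consists of all terms built from a constant $e$ and a binary symbol $\circ$, with the evident child relations. Let $h(t)$ be the height of $t$.

The *leaves* are $e$ and the terms $s\circ s$. Put $\mathrm{lo}(t)=h(t)$ for leaves, and $\mathrm{lo}(s\circ s')=\mathrm{lo}(s)$ for all other terms. Let $s<t$ mean $h(s)<\mathrm{lo}(t)$. Since $\mathrm{lo}(t)\le h(t)$, this relation is transitive and irreflexive. Inductively, $s\circ s'$ is *inner* iff $s,s'$ are Ok and $s<s'$. No inner term is a leaf, and (A1)–(A4) hold.

The *tree* of an Ok term is obtained by repeatedly splitting inner terms and stopping at leaves. By induction, every node $w$ in the tree of $t$ satisfies $\mathrm{lo}(t)\le\mathrm{lo}(w)\le h(w)\le h(t)$. Hence the two subtrees of an inner term have no term in common, and each term occurs at most once in a tree.

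Let $\mathrm{Node}(x,w)$ hold iff $x$ is Ok and $w$ occurs in its tree. Number the leaves of that tree from left to right, starting at 0, and let $d(x)$ be the depth of the leftmost one. If the leaves below $w$ have numbers $i,\dots,j$, put
$$\mathrm{fst}(x,w)=\tau(i,d(x)),\qquad\mathrm{lst}(x,w)=\tau(j,d(x)).$$
For inner $w=v\circ v'$, put $\mathrm{ml}(x,w)=\mathrm{lst}(x,v)$ and $\mathrm{mr}(x,w)=\mathrm{fst}(x,v')$. Choose all remaining values arbitrarily. Then (A5)–(A9) hold. For (A10), if $z$ is inner with left child $x$, then the leaves of $x$ keep their numbers in $z$, and $d(z)=d(x)+1$.

*Point 2.* A *$k$-tree* is a perfect binary tree of depth $k$ labelled by elements of the model, not necessarily distinct. Its leaves satisfy Leaf, its other nodes satisfy Inner, and its edges satisfy Lft and Rgt as appropriate.

We show that for every $k$ and $w$ there is a $k$-tree whose root $z$ satisfies $w<z$. For $k=0$, apply weak pairing to the constant sequence $w,w,\dots$ and use (A1). For the inductive step, choose $k$-trees with roots $x_1,x_2,\dots$ such that $w<x_1<x_2<\cdots$. Weak pairing gives $i<j$ and a parent $z$ of $x_i,x_j$. By (A2)–(A4), $z$ is inner and $w<z$.

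Take a $2k$-tree, and let $x_j$ be the node of height $j$ on its leftmost branch. Let $v_1,\dots,v_{2^k}$ be the leaves below $x_k$. For $j>k$, axioms (A5), (A8) and (A9) give $\mathrm{Node}(x_j,v)$ for all nodes $v$ in the subtree at $x_k$. Put
$$\tau(i,j)=\mathrm{fst}(x_j,v_i)\qquad(1\le i\le2^k,\ k<j\le2k).$$
If $w$ is the lowest common ancestor of $v_i$ and $v_{i+1}$, then (A6), (A8) and (A9) give $\tau(i,j)=\mathrm{ml}(x_j,w)$ and $\tau(i+1,j)=\mathrm{mr}(x_j,w)$. So (A7) gives the horizontal constraints, and (A10) gives the vertical ones. As $k$ is arbitrary, $\mathcal T$ has a tiling. ∎

### 6.2 The Reduction

One mismatch remains. In an $\ell$-generic graph, any $\ell$ sources have a common neighbour, so a neighbour cannot always stand for a single pair. We let it stand for $\ell^2$ pairs at once.

*Proof of Theorem 1.* Fix $\ell$ and $\pi$ from Lemma 6, and let $\Sigma=\{1,\dots,\ell\}^2$.

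Given $\mathcal T$, replace each unary symbol $P$ of $\alpha_{\mathcal T}$ by symbols $P_s$, and each binary symbol $R$ by symbols $R_{s,s'}$, for $s,s'\in\Sigma$. A structure with domain $W$ in this signature describes a structure on $W\times\Sigma$, in which $P(u,s)$ means $P_s(u)$ and $R((u,s),(u',s'))$ means $R_{s,s'}(u,u')$. Taking the conjunction over all choices of indices gives a triangle sentence saying that the described structure satisfies $\alpha_{\mathcal T}$.

Let $\Gamma$ be the conjunction of this sentence with the following axioms, for all $s\in\Sigma$ and $b\in\{0,1\}$:
$$Q_b(u)\to X_{s,b}(u),\qquad Y_{s,b}(z)\to Q_{1-b}(z),$$
$$Q_b(u)\wedge Q_b(u')\wedge C_{s,b}(u,z)\wedge C_{s,b}(u',z)\to\bigvee_{s'\in\Sigma}\big(\mathrm{Lft}_{s',s}(z,u)\wedge\mathrm{Rgt}_{s',s}(z,u')\big).\tag{$\dagger$}$$
Then $\Gamma$ is again equivalent to a triangle sentence. Define
$$\Phi_{\mathcal T}=\hat\Gamma\ \wedge\ \bigwedge_{s,b}\pi(X_{s,b},Y_{s,b},C_{s,b})\ \wedge\ \text{“some block lies in }Q_0\text{”}.$$
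The last conjunct names a block by constants, as in Lemma 6. All conjuncts use separate auxiliary symbols. Since $\theta_1,\theta_2,G,\Omega$ and $\ell$ are fixed, the $\mathcal L$-sentence $\Phi_{\mathcal T}$ is computable from $\mathcal T$. We show that it is satisfiable iff $\mathcal T$ has a tiling.

*Suppose $\mathfrak N\models\Phi_{\mathcal T}$.* By Lemma 5, $\mathfrak N^\sharp\models\Gamma$. Let $\mathfrak M$ be the restriction of the structure it describes to $(Q_0\cup Q_1)\times\Sigma$. This structure is nonempty, and it satisfies the universal sentence $\alpha_{\mathcal T}$.

Any infinite sequence in $\mathfrak M$ has three entries of the form $(g^1,s),(g^2,s),(g^3,s)$, in this order, with the same $s$ and with all $g^i$ in the same $Q_b$. By Lemma 6(1), there are a block $h\in Y_{s,b}\subseteq Q_{1-b}$ and $i<j$ such that $C_{s,b}(g^i,h)$ and $C_{s,b}(g^j,h)$ hold in $\mathfrak N^\sharp$. By $(\dagger)$, some $(h,s')$ has left child $(g^i,s)$ and right child $(g^j,s)$. So $\mathfrak M$ has weak pairing, and Lemma 7 gives a tiling.

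*Suppose $\mathcal T$ has a tiling.* Let $\mathfrak M\models\alpha_{\mathcal T}$ have full pairing $\circ$. We construct a countably infinite model $\mathfrak A$ of $\Gamma$.

Let $Q_0,Q_1$ be the least sets such that $Q_{1-b}$ contains every tuple
$$z=(s,b,(u_1,\dots,u_k),m)\qquad\text{with }s\in\Sigma,\ 0\le k\le\ell,\ u_1,\dots,u_k\in Q_b,\ m\in\mathbb N.$$
The domain is $W=Q_0\cup Q_1\cup D$, where $D$ is a fresh countably infinite set. Let $X_{s,b}=Q_b\cup D$, and let $Y_{s,b}$ consist of the tuples beginning with $s,b$.

For $z\in Y_{s,b}$ as displayed and $u\in Q_b$, let $C_{s,b}(u,z)$ hold iff $u$ is one of $u_1,\dots,u_k$. Choose the $C_{s,b}$-edges from $D$ to $Y_{s,b}$ independently at random, with probability $1/2$.

Almost surely, every $(W,X_{s,b},Y_{s,b},C_{s,b})$ is $\ell$-generic. Indeed, every subset of $Q_b$ of size at most $\ell$ is the exact $Q_b$-neighbourhood of infinitely many tuples, and infinitely many of these have any prescribed neighbours within a given finite subset of $D$. Every finite pattern on $Y_{s,b}$ is realized by infinitely many elements of $D$. There are only countably many such requirements. Finally, the infinite sets $Y_{s',b}$ with $s'\ne s$ lie outside $X_{s,b}\cup Y_{s,b}$. Fix a successful choice of edges.

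Define a map $\mathrm{val}$ from $W\times\Sigma$ to $\mathfrak M$ by induction on tuples. For $z$ as displayed and $i,j\le k$, put
$$\mathrm{val}(z,(i,j))=\mathrm{val}(u_i,s)\circ\mathrm{val}(u_j,s).$$
Choose all other values arbitrarily. Interpret the indexed symbols by pulling back the relations of $\mathfrak M$ along $\mathrm{val}$. Since $\alpha_{\mathcal T}$ is universal and has no equality, the described structure satisfies it. In $(\dagger)$, the premise gives $u=u_i$ and $u'=u_j$ for some $i,j$, and we can take $s'=(i,j)$. Thus $\mathfrak A\models\Gamma$.

By Lemmas 5(2) and 6(2), $\mathfrak A^\flat$ expands to a model of $\Phi_{\mathcal T}$. ∎

## 7 Discussion

For FO² and $\mathcal H_B$, no decidable first-order logic extending them, closed under Boolean connectives and renaming, contains all the interpolants their sentences require. The proof uses just two interpolants. Deciding interpolant existence one implication at a time therefore cannot be replaced by a move to such a logic, even in applications that involve only sentences.

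**Weakening the Base Logic.** We do not know whether Theorem 1 holds for $\mathcal H_{@,U}$, that is, for $\mathcal{ALCO}$ with the universal role. Sections 4 and 5 need to force edges and to complement relations, and Section 3 needs conjunctive queries. The case of FO² with neither equality nor constants also remains open, because naming a block requires singletons.

**Weakening the Assumptions on the Extension.** Theorem 1 uses first-order definability twice: for compactness in Lemma 3, and to choose $\ell$ in Lemma 6. Theorem 2 needs only invariance under isomorphism. It remains open whether a decidable logic outside first-order logic can contain FO² and all its interpolants. It also remains open whether a proper, necessarily undecidable, fragment of first-order logic can contain FO² and have CIP for sentences.
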